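\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{example}{Example}

\newcommand{\naf}{{\sim}}
\newcommand{\At}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\un}{\mathsf{un}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Cn}{\mathsf{Cn}}
\newcommand{\Circ}{\mathsf{Circ}}
\newcommand{\Ev}{\mathsf{Ev}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DIR}{\textsf{[DIR]}}

\begin{document}

\title{The Complexity of Static and Stationary Semantics \\
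and the Limits of Argumentative Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heyninck and Arieli represented the stable models of disjunctive logic programs in
assumption-based argumentation, and asked whether the same can be done for disjunctive
versions of the well-founded semantics. We study three of these on finite propositional
programs. Deciding whether an atom is false by default is shown to be EXPTIME-complete
for Przymusinski's static semantics, EXPTIME-complete for the stationary semantics based
on pure clauses (EXPTIME-hard if a disjunctive inference rule is added), and
PSPACE-complete for the well-founded state of non-deterministic approximation fixpoint
theory. The lower bounds need only one disjunctive rule, with two atoms in its head.
Hence, unless the polynomial hierarchy collapses, none of these semantics has a
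polynomial-time translation into assumption-based argumentation with Dung's semantics
over a logic whose entailment lies in that hierarchy. Unconditionally, and over any
logic, representing the static or stationary expansions by extensions takes
exponentially many assumptions in the worst case.
\end{abstract}

\section{Introduction}

Logic programming and assumption-based argumentation (ABA) give two accounts of
reasoning by default. On normal programs they agree closely: if the negated atoms are
taken as assumptions, then stable models become stable extensions, 3-valued stable
models become complete extensions, and the well-founded model becomes the grounded
extension~\cite{BDKT97,CS17}. Heyninck and Arieli~\cite{HA23} carried the first of these
correspondences over to disjunctive logic programs (DLPs), still with one assumption per
atom. They also showed that their translation fails for 3-valued stable models, which a
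DLP need not even have.

There are, however, semantics that extend the well-founded semantics~\cite{VRS91} and
give a meaning to every DLP. Among them are the stationary semantics~\cite{Pr90,Pr91},
the static semantics~\cite{Pr95,BDP04}, and the well-founded state~\cite{HAB24}. Like the
grounded extension, they are defined by fixpoints. The stationary semantics and the
disjunctive well-founded semantics are named in~\cite{HA23} as the next candidates for an
argumentative characterization. So we ask: \emph{is well-founded reasoning with
disjunctions a form of argumentation over a framework of about the size of the program?}

For these three semantics the answer is negative, in the senses listed below. The reason
is that they are much harder than the stable semantics, whose reasoning problems lie on
the second level of the polynomial hierarchy~\cite{EG95}. For finite propositional
programs we prove the following.
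\begin{enumerate}
\item Deciding whether $\naf q$ holds is EXPTIME-complete under the static semantics and
PSPACE-complete in the well-founded state. Under the stationary semantics of
Definition~\ref{def:stationary} it is EXPTIME-complete without the disjunctive inference
rule, and EXPTIME-hard with it. One rule with head $g\lor h$, added to a normal program,
is enough for all the lower bounds (Theorem~\ref{thm:main}).
\item The static and stationary semantics have no polynomial-time translation into the
grounded semantics of ABA over a polynomial-time logic. A polynomial-time translation of
any of the three into the grounded, complete, preferred or stable semantics, over a
logic in the polynomial hierarchy, would collapse that hierarchy
(Corollary~\ref{cor:nogo}).
\item A framework with an extension for each consistent static or stationary expansion
of a program with $N$ atoms may need $2^{\Omega(N)}$ assumptions, whatever its logic.
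For the static semantics, and for the stationary semantics without the additional rule,
$2^{N+1}$ assumptions suffice (Theorem~\ref{thm:size}).
\end{enumerate}
In particular, a single disjunction takes the static semantics from polynomial time to
provable intractability.

\paragraph{The structure of the paper}
Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:fix} restates
them in terms of families of sets of atoms. Section~\ref{sec:rep} is the core of the
paper: it represents recursive systems with exponentially many unknowns by small
programs. The complexity results follow in Section~\ref{sec:compl}, and their
consequences for ABA in Section~\ref{sec:aba}. Section~\ref{sec:concl} discusses related
work.

\paragraph{Relations with previous work}
Lower bounds on the second level of the polynomial hierarchy are inherited from
minimal-model reasoning~\cite{EG95}. We know of no earlier bound beyond that hierarchy
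for these semantics. Brass, Dix and Przymusinski~\cite{BDP04} described the least static
expansion by Kripke models. Proposition~\ref{prop:static} applies their idea to all the
expansions, and we prove it in the form that we need. Path systems are due to
Cook~\cite{Co74}, and the effect of succinct inputs on complexity is
classical~\cite{PY86}. Discarding a model by making it non-minimal is a familiar device
(see~\cite{EG95}). What is new here is the use of the closure conditions built into the
semantics to combine the outputs of different minimal models.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Assumption-Based Argumentation}

We use the frameworks of~\cite{BDKT97} in the general form adopted in~\cite{HA23}.

\begin{definition}
An \emph{assumption-based framework} (ABF) $\langle\mathfrak{L},\Gamma,\Lambda,-\rangle$
consists of a logic $\mathfrak{L}$ with a Tarskian consequence relation $\vdash$, a set
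$\Gamma$ of strict premises, a set $\Lambda$ of assumptions, and a finite set $-\psi$ of
contraries for each $\psi\in\Lambda$. It is \emph{flat} if no set of assumptions derives,
together with $\Gamma$, an assumption outside itself.

A set $\Delta\subseteq\Lambda$ \emph{attacks} $\psi$ if $\Gamma,\Delta\vdash\phi$ for
some $\phi\in-\psi$, and it attacks a set if it attacks one of its members. It is
\emph{conflict-free} if it does not attack itself, and it \emph{defends} $\psi$ if it
attacks every set that attacks $\psi$. A conflict-free set is \emph{complete} if it
consists of exactly the assumptions that it defends, and \emph{stable} if it attacks all
the other assumptions. The least complete set is the \emph{grounded} extension, and the
maximal ones are the \emph{preferred} extensions.
\end{definition}

We write $\mathfrak{L}_{\sf MP}$ for the logic whose only rule is Modus Ponens.

\subsection{Disjunctive Logic Programs}

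\begin{definition}
A \emph{disjunctive logic program} $\pi$ is a nonempty finite set of propositional rules
\[ q_1,\ldots,q_m,\naf r_1,\ldots,\naf r_k\rightarrow p_1\lor\ldots\lor p_n
   \qquad (m,k\geq 0,\ n\geq 1). \]
A rule is \emph{normal} if $n=1$. We call $\pi$ \emph{almost normal} if one of its rules
has $n=2$ and all the others are normal. The set of atoms of $\pi$ is denoted by $\At$.
For $Y\subseteq\At$, the \emph{reduct} $\pi^Y$ is obtained by deleting the rules with
some $r_i\in Y$, and then deleting the remaining negated atoms. We write $G(Y)$ for the
set of $\subseteq$-minimal models of $\pi^Y$.
\end{definition}

Since $\At$ is a model of every reduct, $G(Y)$ is never empty. For a family
$\X\subseteq\wp(\At)$ we use the following notations:
\begin{itemize}
\item $G(\X)=\bigcup_{Y\in\X}G(Y)$;
\item $\up\X$ and $\dn\X$ are the closures of $\X$ under supersets and under subsets,
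and $\conv(\X)=\up\X\cap\dn\X$;
\item $\un(\X)$ is the set of unions of nonempty subfamilies of $\X$.
\end{itemize}

The first two semantics read $\pi$ as a classical theory in which each \emph{default
atom} $\naf\psi$ is a new propositional variable. Classical negation is written $\neg$.
A model of a theory $T$ is \emph{minimal} if no model of $T$ with the same values on the
default atoms makes a strictly smaller subset of $\At$ true. We write
$T\models_{\min}\psi$ if $\psi$ is true in all the minimal models. The family $\Int(T)$
of \emph{intended interpretations} consists of the subsets of $\At$ that are made true by
the minimal models of $T$.

\begin{definition}[\cite{BDP04}, Section~2]
\label{def:static}
Let formulas be built from $\At$ by the classical connectives and $\naf$, with arbitrary
nesting. Let $\Cn_{\naf}(T)$ be the least set that includes $T$ and the axioms
\[ \naf\bot,\qquad \neg\naf\top,\qquad
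   \naf(\phi\lor\psi)\leftrightarrow(\naf\phi\land\naf\psi), \]
and is closed under classical consequence and under the \emph{invariance rule}: from
$\phi\leftrightarrow\psi$ infer $\naf\phi\leftrightarrow\naf\psi$. A \emph{static
expansion} of $\pi$ is a theory $T$ such that
\[ T=\Cn_{\naf}\bigl(\pi\cup\{\naf\psi\mid T\models_{\min}\neg\psi\}\bigr). \]
\end{definition}

The stationary semantics has been presented in several ways. We use a formulation in
classical logic, in the style of~\cite{Pr91}, and treat it both with and without a
disjunctive inference rule. Our claims about this semantics refer to the next definition.

\begin{definition}
\label{def:stationary}
Let the default atoms be $\naf p$ for $p\in\At$. A \emph{pure clause} has the form
$p_1\lor\ldots\lor p_n$ or $\neg p_1\lor\ldots\lor\neg p_n$, with $n\geq1$. For such a
clause $\phi$, let $\phi^{\naf}$ be obtained by replacing each atom $p$ by $\neg\naf p$.
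A \emph{stationary expansion} of $\pi$ is a theory $T$ such that
\[ T=\Cn\bigl(\pi\cup\{\phi^{\naf}\mid \phi\text{ is a pure clause and }
   T\models_{\min}\phi\}\bigr). \]
In the \emph{plain} version, $\Cn$ is closure under classical consequence. In the
version \emph{with} \DIR, it is closure under classical consequence and the rule
\[ \DIR\qquad
   \frac{p_1\lor\ldots\lor p_n}
        {\naf p_1\land\ldots\land\naf p_k\rightarrow p_{k+1}\lor\ldots\lor p_n}
   \qquad(0\leq k\leq n). \]
\end{definition}

Under each of these semantics, $\naf q$ \emph{holds} in $\pi$ if it belongs to every
expansion. The inconsistent theory always counts as an expansion, which does not affect
this notion.

\begin{definition}[\cite{HAB24}]
\label{def:wf}
The \emph{well-founded state} of $\pi$ is the componentwise greatest pair $(\U,\D)$ of
subfamilies of $\wp(\At)$ such that $\U=\up G(\D)$ and $\D=\dn G(\U)$. We say that
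$\naf q$ \emph{holds} in it if no member of $\D$ contains $q$.\footnote{This unfolds the
definition of~\cite{HAB24}, since the stable operator of a DLP maps $(X,Y)$ to
$G(Y)\times G(X)$. If that operator is applied only to pairs with $X\subseteq Y$, then
$G$ is applied to $\U\cap\D$ in both equations, and by Corollary~\ref{cor:stationary}
the same literals $\naf q$ hold as under the plain stationary semantics.}
\end{definition}

\begin{example}
\label{ex:switch}
For a normal program, $G(Y)$ has a single member, which shrinks as $Y$ grows. For the
program $\{\rightarrow g\lor h,\ \naf p\rightarrow h\}$ we have $G(\emptyset)=\{\{h\}\}$
and $G(\{p\})=\{\{g\},\{h\}\}$. So $g$ occurs in a minimal model only if $p$ is
\emph{present} in $Y$. Our constructions use their disjunction to make tests of this kind.
\end{example}

\section{Expansions as Families of Interpretations}
\label{sec:fix}

We begin with the stationary semantics. A valuation is written as a pair $(X,Y)$, where
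$p$ is true iff $p\in X$, and $\naf p$ is true iff $p\notin Y$. Thus $(X,Y)\models\pi$
iff $X\models\pi^Y$, and $(X,Y)\models\phi^{\naf}$ iff $Y\models\phi$.

Let $\X\neq\emptyset$. The sets that satisfy all the pure clauses true throughout $\X$
are exactly the members of $\Sc=\conv(\X)$. Indeed, positive clauses persist upwards and
negative ones downwards. Conversely, a set $Y\notin\up\X$ is excluded by
$\bigvee_{p\notin Y}p$, and a set $Y\notin\dn\X$ by $\bigvee_{p\in Y}\neg p$. Hence the
theory
\[ T(\Sc)=\Cn\bigl(\pi\cup\{\phi^{\naf}\mid\phi\text{ is pure and true throughout }
   \X\}\bigr) \]
depends only on $\Sc$.

\begin{lemma}
\label{lem:models}
The models of $T(\Sc)$ are the pairs $(X,Y)$ such that $Y\in\Sc$, $X\models\pi^Y$ and
$X\cap Y\in\U_{\Sc}$. Here $\U_{\Sc}=\wp(\At)$ in the plain version, while with \DIR,
\[ \U_{\Sc}=\up\{X\mid X\models\pi^Y\text{ and }X\subseteq Y
   \text{ for some }Y\in\Sc\}. \]
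\end{lemma}

\begin{proof}
The plain case was shown above. For the other case, note that the conclusions of \DIR\
from a clause $\bigvee P$ are all true in $(X,Y)$ iff $X\cap Y$ meets $P$. (For
necessity, move $P\setminus Y$ to the antecedent.)

Let $\mathcal{P}$ be the set of pairs in the statement. It contains each pair $(X,Y)$
that contributes a generator $X$ of $\U_{\Sc}$. So a positive clause that is true
throughout $\mathcal{P}$ is true throughout $\U_{\Sc}$. Therefore the theory of
$\mathcal{P}$ is closed under \DIR, and it includes $T(\Sc)$.

Conversely, let $\U'$ be the upward closure of the first components of the models of
$T(\Sc)$. Every model $(X,Y)$ has $X\cap Y\in\U'$, since otherwise
$\bigvee_{p\notin X\cap Y}p$ is in $T(\Sc)$ and $(X,Y)$ violates one of its conclusions.
A minimal member $X$ of $\U'$ comes from a model $(X,Y)$, and then $X\cap Y\in\U'$ forces
$X\subseteq Y$. Thus $\U'\subseteq\U_{\Sc}$, and every model is in $\mathcal{P}$.
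\end{proof}

\begin{corollary}
\label{cor:stationary}
In both versions, a consistent theory $T$ is a stationary expansion iff
$T=T(\conv(\Int(T)))$, and then $\naf q\in T$ iff no member of $\Int(T)$ contains $q$.
In the plain version, $T\mapsto\Int(T)$ is a bijection from the expansions onto the
fixpoints of $\X\mapsto G(\conv(\X))$.
\end{corollary}

\begin{proof}
The first claim restates the definition. If no member of $\Int(T)$ contains $q$, then
$T\models_{\min}\neg q$, so $\naf q\in T$. If $q\in X\in\Int(T)$, then $(\At,X)$ is a
model of $T$ by Lemma~\ref{lem:models}, and it falsifies $\naf q$. The last claim holds
because $\Int(T(\Sc))=G(\Sc)$ in the plain version. The inconsistent expansion
corresponds to the empty family.
\end{proof}

The static semantics has the same description, with unions in place of convex hulls.

\begin{proposition}
\label{prop:static}
The map $T\mapsto\Int(T)$ is a bijection from the static expansions of $\pi$ onto the
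fixpoints of $\X\mapsto G(\un(\X))$. Moreover, $\naf q\in T$ iff no member of $\Int(T)$
contains $q$.\footnote{For instance, $\{\naf p\rightarrow q,\ \naf q\rightarrow p\}$ has
six consistent static expansions. The correspondence with partial stable models stated
for normal programs in~\cite[Theorem~2.16]{BDP04} should thus be read up to agreement on
literals.}
\end{proposition}

\begin{proof}
Write a valuation as $(X,J)$, where $J$ evaluates the default atoms, and let
$Y_J=\{p\in\At\mid J\not\models\naf p\}$. Consider a theory
$T=\Cn_{\naf}(\pi\cup\mathcal{N})$, where $\mathcal{N}$ is a set of default atoms. Let
$T_0$ be the set of Boolean combinations of default atoms that belong to $T$. It contains
$\mathcal{N}$, the axioms, and all the conclusions of the invariance rule from $T$. So
$T$ is the classical closure of $\pi\cup T_0$, and we get:
\begin{itemize}
\item[(i)] $(X,J)$ is a minimal model of $T$ iff $J\models T_0$ and $X\in G(Y_J)$.
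\end{itemize}
Let $\Sigma\supseteq\At$ be a finite set of formulas. The \emph{$\Sigma$-type} of a
valuation is the set of members of $\Sigma$ that it satisfies. For $\tau\subseteq\Sigma$
let $\chi_\tau=\bigwedge_{\psi\in\tau}\psi\land
\bigwedge_{\psi\in\Sigma\setminus\tau}\neg\psi$, and let
$B_\Sigma(J)=\{\tau\mid J\not\models\naf\chi_\tau\}$. Each $\psi\in\Sigma$ is classically
equivalent to $\bigvee_{\tau\ni\psi}\chi_\tau$, and $\top$ to $\bigvee_\tau\chi_\tau$.
By the axioms and the invariance rule:
\begin{itemize}
\item[(ii)] If $J\models T_0$ then $B_\Sigma(J)\neq\emptyset$, and for $\psi\in\Sigma$ we
have $J\models\naf\psi$ iff $\psi$ belongs to no member of $B_\Sigma(J)$.
\end{itemize}
When $T$ is an expansion, with $\mathcal{N}=\{\naf\psi\mid T\models_{\min}\neg\psi\}$, we
also have:
\begin{itemize}
\item[(iii)] If $J\models T_0$, then each $\tau\in B_\Sigma(J)$ is the type of a minimal
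model of $T$.
\item[(iv)] Let $\mathcal{B}$ be a nonempty set of minimal models of $T$, and let
$J_{\mathcal{B}}\models\naf\psi$ iff $\psi$ is false throughout $\mathcal{B}$. Then
$J_{\mathcal{B}}\models T_0$.
\end{itemize}
Item~(iii) holds since otherwise $\naf\chi_\tau\in\mathcal{N}$. For~(iv), take
$X\in G(Y_{J_{\mathcal{B}}})$. Then $(X,J_{\mathcal{B}})$ satisfies $\pi$, $\mathcal{N}$,
the axioms, and every conclusion of the invariance rule from a member of $T$. So it
satisfies $T$.

Taking $\Sigma=\At$ in (ii)--(iv) gives $\{Y_J\mid J\models T_0\}=\un(\Int(T))$. By~(i),
$\Int(T)$ is a fixpoint, and the claim about $\naf q$ follows as well.

\emph{Injectivity.} Let $T,T'$ be expansions with $\Int(T)=\Int(T')$. We show that their
minimal models have the same $\Sigma$-types, by induction on the nesting depth of $\naf$
in $\Sigma$. Depth $0$ is the hypothesis. Otherwise, let $\Sigma'$ consist of $\At$ and
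of the formulas $\psi$ such that $\naf\psi$ occurs in $\Sigma$. Let $(X,J)$ be a minimal
model of $T$. By (ii), (iii) and the induction hypothesis, there is a nonempty set
$\mathcal{B}$ of minimal models of $T'$ whose set of $\Sigma'$-types is $B_{\Sigma'}(J)$.
By~(ii), $J_{\mathcal{B}}$ and $J$ agree on $\naf\psi$ for all $\psi\in\Sigma'$. By (i)
and~(iv), $(X,J_{\mathcal{B}})$ is a minimal model of $T'$, and it has the $\Sigma$-type
of $(X,J)$. The converse is symmetric. So $T$ and $T'$ have the same minimal
consequences, and $T=T'$.

\emph{Surjectivity.} The empty fixpoint comes from the inconsistent expansion. Let $\X$
be a nonempty fixpoint. A \emph{structure} is a directed graph in which every node has a
successor and a label $X\in\X$, such that $X\in G(Y)$ for the union $Y$ of the labels of
its successors. Since $\X\subseteq G(\un(\X))$, there is a structure whose nodes are the
members of $\X$, each labeled by itself. View a node as a valuation: atoms are evaluated
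by its label, and $\naf\psi$ is true iff $\psi$ is false at all its successors. Let
$\mathcal{N}$ consist of the formulas $\naf\psi$ such that $\psi$ is false at all nodes of
all structures, and let $T=\Cn_{\naf}(\pi\cup\mathcal{N})$. The formulas true at all
nodes include $\pi$, $\mathcal{N}$ and the axioms, and they are closed under the rules.
So every node is a model of $T$, and a minimal one by~(i).

Conversely, let $(X,J)$ be a minimal model of $T$, and let $\Sigma\supseteq\At$ be finite
and closed under subformulas. Each $\tau\in B_\Sigma(J)$ is the type of a node of some
structure, since $\naf\chi_\tau\notin\mathcal{N}$. Take the disjoint union of these
structures, and add a root labeled $X$ whose successors are the chosen nodes. By~(ii),
the union of their labels is $Y_J$. By~(i), $X\in G(Y_J)\subseteq G(\un(\X))=\X$, so the
result is a structure. By~(ii) again, its root has the $\Sigma$-type of $(X,J)$. Hence
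$T\models_{\min}\neg\psi$ iff $\naf\psi\in\mathcal{N}$. Thus $T$ is an expansion, and
$\Int(T)=\X$.
\end{proof}

\section{Representation of Path Systems by DLP}
\label{sec:rep}

We now show that the expansions of a small program can be the solutions of a recursive
system with exponentially many unknowns. We write $\zero$ and $\one$ for the words $0^n$
and $1^n$, where $n\geq1$.

\begin{definition}
A \emph{succinct path system} is a ternary relation $R$ on $\{0,1\}^n$, given by a Boolean
circuit. For $W\subseteq\{0,1\}^n$, let
$W^R=\{e\mid R(e,e',e'')\text{ for some }e',e''\in W\}$. A \emph{solution} of $R$ is a set
$W$ such that $W=\{\zero\}\cup W^R$.
\end{definition}

\subsection{The Translations}

Let $Z$ be a finite set of Boolean variables. Each $x\in Z$ is represented by two atoms
$x^0$ and $x^1$. We write $V(Z')$ for the set of atoms that represent $Z'\subseteq Z$, and
$V=V(Z)$. A set $Y$ of atoms has a \emph{gap} if it contains neither atom of some
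variable, and a \emph{glut} if it contains both atoms of some variable. If it has no gap
and no glut, it is \emph{exact}, and it \emph{encodes} the assignment $\alpha$ for which
$Y\cap V$ equals $[\alpha]=\{x^{\alpha(x)}\mid x\in Z\}$. For a tuple $z$ of $n$ variables
and a word $e$, let $[z=e]=\{z_i^{e_i}\mid 1\leq i\leq n\}$.

Let $f$ map assignments of $Z$ to sets of atoms. Suppose that it is given by a circuit of
binary gates, with an output gate for each atom that it may produce. We may assume that
every input has a path to every output gate, by conjoining each output with one shared
copy of $\bigwedge_{x\in Z}(x\lor\neg x)$. Take fresh \emph{gate atoms}
$\hat\gamma^0,\hat\gamma^1$ for each gate or input $\gamma$, and an atom $g$. The normal
program $\Circ(f)$ has the following rules, for $c,d\in\{0,1\}$:
\[ \begin{array}{ll}
 g,\naf x^{1-c}\rightarrow\hat x^c & \text{for each }x\in Z,\\[2pt]
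 \hat\beta_1^c,\hat\beta_2^d\rightarrow\hat\gamma^{c\circ d}
    & \text{for each gate }\gamma=\beta_1\circ\beta_2,\\[2pt]
 \hat\gamma^1\rightarrow p & \text{if $\gamma$ is the output gate of the atom $p$.}
\end{array} \]
In all our programs, the atoms produced by $f$ occur in rule bodies only under $\naf$.

In both translations, $Z$ consists of three $n$-tuples $u,v,w$ and one more variable $s$.
An assignment is written $\alpha=(e,e',e'',c)$, listing their values in this order.

\begin{definition}
\label{def:trans-static}
Given $R$, let $f(e,e',e'',c)=\emptyset$ if $R(e,e',e'')$ fails. Otherwise let it be
$[v=e]$ for $c=0$ and $[w=e]$ for $c=1$, with $q$ added if $e=\one$.

Let the \emph{seeds} $S_1,\ldots,S_m$ be the sets $[v=\zero]$ and $[w=\zero]$, and the
singletons of the atoms that represent $u$ and $s$. Take fresh atoms
$C=\{t_1,\ldots,t_m\}$, and let $C_i=C\setminus\{t_i\}$ and $C_{m+1}=C_1$. The program
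$\pi_1(R)$ consists of $\Circ(f)$ and the rules
\[ \begin{array}{ll}
 \rightarrow g\lor h, \\
 \naf x^0,\naf x^1\rightarrow h & (x\in Z),\\
 g\rightarrow p & (p\in C_1),\\
 h,\naf t_i\rightarrow p & (1\leq i\leq m,\ p\in S_i\cup C_{i+1}).
\end{array} \]
\end{definition}

The program $\pi_1(R)$ is meant for the static semantics. A word $e$ of a solution is
recorded by two intended interpretations, carrying $[v=e]$ and $[w=e]$. Unions assemble
two recorded words and a candidate for a third, and the circuit tests the triple. The
atoms $t_i$ make sure that all the seeds are present.

The stationary semantics forms no unions. Instead, a set lies in a convex hull when there
is an intended interpretation above it \emph{and} another one below it. We let the first
certify the value of $v$, and the second the value of $w$.

\begin{definition}
\label{def:trans-stationary}
For a word $e$, let $A_e=[v=e]\cup V(Z\setminus v)$. Given $R$, let
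\[ f(e,e',e'',c)=\begin{cases}
 A_e\text{, with $q$ added if }e=\one, & \text{if }c=0\text{ and }R(e,e',e''),\\
 \{b\} & \text{if }c=1\text{ and }e'=e'',\\
 \emptyset & \text{otherwise.}\end{cases} \]
Here $b$, $t$ and $K=\{k_x\mid x\in Z\}$ are fresh atoms. The program $\pi_2(R)$ consists
of $\Circ(f)$ and the following rules, for $c\in\{0,1\}$:
\[ \begin{array}{lll}
 (1) & \naf b\rightarrow s^1,\\
 (2) & \naf x^{1-c}\rightarrow x^c & (x\in w),\\
 (3) & \naf t\rightarrow t\ \text{ and }\ \naf t\rightarrow s^1,\\
 (4) & \naf t,\naf x^c\rightarrow k_x & (x\in Z),\\
 (5) & K\rightarrow g\lor h & (\text{the body lists all the atoms of }K),\\
 (6) & \naf t,\naf x^0,\naf x^1\rightarrow h & (x\in Z),\\
 (7) & h\rightarrow p & (p\in A_{\zero}\cup K).
\end{array} \]
\end{definition}

\begin{note}
\label{note:size}
Both programs are almost normal and are computable from $R$ in polynomial time. The
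number of their atoms is linear in $n$ plus the size of the circuit for $R$.
\end{note}

\subsection{Proof of Correctness}

\begin{lemma}
\label{lem:circ}
Suppose that $Y$ has no gap, and let $\Ev(Y)$ be the least model of $\Circ(f)^Y$ that
contains $g$. It depends only on $Y\cap V$. Apart from $g$ and gate atoms, it consists of
$f(\alpha)$ if $Y$ encodes $\alpha$, and of nothing if $Y$ has a glut.
\end{lemma}

\begin{proof}
An input receives no gate atom if $Y$ has a glut at it, and otherwise it receives just the
atom of its value. By induction, a gate receives no atom if it is reachable from an input
with a glut, and otherwise just the atom of its value. Every output gate is reachable
from every input.
\end{proof}

\begin{proposition}
\label{prop:rep-static}
There is a bijection between the solutions $W$ of $R$ and the consistent static expansions
of $\pi_1(R)$, under which $\naf q$ belongs to the expansion iff $\one\notin W$.
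\end{proposition}

\begin{proof}
By Proposition~\ref{prop:static}, we have to determine the nonempty fixpoints of
$G\circ\un$. Every model of a reduct contains $g$ or $h$. The least model of the reduct
by $Y$ that contains $h$ is
\[ H_Y=\{h\}\cup\bigcup\{S_i\cup C_{i+1}\mid t_i\notin Y\}. \]
If $Y$ has a gap, then $h$ is a fact, so $G(Y)=\{H_Y\}$. Otherwise
$G(Y)=\{H_Y,\ \Ev(Y)\cup C_1\}$.

Call $Y\cap(V\cup C)$ the \emph{trace} of $Y$. Then $G(Y)$ depends only on the trace of
$Y$, and taking traces commutes with unions. Since $C_i\cup C_j=C$ for $i\neq j$, a
minimal model of a reduct meets $C$ in $\emptyset$, in some $C_i$, or in $C$. The same is
true of a union of such models. Let $S_*$ be the union of all the seeds. It has a glut and
no gap. So the following traces occur in $G(Y)$:
\[ \begin{array}{l|l}
 \text{condition on }Y & \text{trace of a member of }G(Y)\\ \hline
 Y\cap C=C & \emptyset\\
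 Y\cap C=\emptyset & S_*\cup C\\
 Y\cap C=C_i & S_i\cup C_{i+1}\\
 Y\text{ has the trace }S_*\cup C & C_1
\end{array} \]
Let $\Tr_0$ be the family of the traces in the right column. Call a family $\Tr$
\emph{regular} if it consists of $\Tr_0$ and of some sets of the forms $[v=e]\cup C_1$ and
$[w=e]\cup C_1$.

The traces of a nonempty fixpoint $\X$ form a regular family. Indeed, no other traces are
possible, by the description of $G$ and Lemma~\ref{lem:circ}. To see that all of $\Tr_0$
occurs, start from any member of $\X$. The first, second and fourth rows lead to a member
that meets $C$ in some $C_i$. Iterating the third row gives all the traces
$S_j\cup C_{j+1}$. Their union is $S_*\cup C$, which yields the traces $\emptyset$ and
$C_1$. Finally, $\emptyset$ yields $S_*\cup C$.

For a regular $\Tr$, let $W_v$ be the set of words $e$ such that some member of $\Tr$ meets
$V$ in $[v=e]$, and define $W_w$ likewise. Both sets contain $\zero$. Some member of
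$\un(\Tr)$ encodes $(e,e',e'',c)$ iff $e'\in W_v$ and $e''\in W_w$. This is because the
seeds supply arbitrary values for $u$ and $s$, and an exact union cannot involve $S_*$.
Hence the family of traces of $G(\un(\Tr))$ is
\[ \Tr_0\cup\bigl\{[v=e]\cup C_1,\ [w=e]\cup C_1\ \bigm|\
   R(e,e',e'')\text{ for some }e'\in W_v,\ e''\in W_w\bigr\}. \tag{$*$} \]
Let $\Tr_W$ denote the family $(*)$ for $W_v=W_w=W$.

If $\Tr$ is the family of traces of a nonempty fixpoint $\X$, then it equals $(*)$. So
$W_v$ and $W_w$ are the same set $W$, this set is a solution, and $\X=G(\un(\Tr_W))$.
Conversely, if $W$ is a solution, then $\Tr_W$ is regular and has $W_v=W_w=W$. By~$(*)$,
the family of traces of $G(\un(\Tr_W))$ is $\Tr_W$, so $G(\un(\Tr_W))$ is a fixpoint.
These two maps are inverse to each other. Finally, $q$ occurs in the fixpoint iff
$\one\in W^R$, that is, iff $\one\in W$.
\end{proof}

We turn to $\pi_2(R)$. Let $E=\{s^1\}\cup V(w)$. No atom of $E$ occurs positively in a
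rule body. Let $N_Y\subseteq E$ be the set of facts that the rules (1) and~(2) contribute
to the reduct by $Y$. For $\alpha=(e,e',e'',c)$, let
\[ H=\{h,t\}\cup A_{\zero}\cup K,\qquad
   M_\alpha=\Ev([\alpha])\cup\{t,s^1\}\cup[w=e'']\cup K. \]
Note that $E\subseteq H$. If $t\in Y$, then the rules (3), (4) and~(6) are deleted, so
$G(Y)=\{N_Y\}$. If $t\notin Y$, then every model contains $t$, and there are three cases:
\begin{itemize}
\item $Y$ has a gap. Then $h$ is a fact, and $G(Y)=\{H\}$.
\item $Y$ has a glut and no gap. Then some $k_x$ is not derived, rule (5) does not apply,
and the only minimal model is a subset of $H$.
\item $Y$ encodes $\alpha$. Then rule (5) applies, and $G(Y)=\{H,M_\alpha\}$.
\end{itemize}

\begin{lemma}
\label{lem:steps}
Let $\Sc$ be the convex hull of a nonempty family, and let $\X=\Int(T(\Sc))$ for the
program $\pi_2(R)$, with or without \DIR.
\begin{itemize}
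\item[a)] If $(X,Y)$ is a minimal model of $T(\Sc)$, then $N_Y\subseteq X$. Moreover,
either $X\subseteq H$, or $Y$ encodes some $\alpha$ and $X=M_\alpha$. If $t\notin X$, then
$X\subseteq E$.
\item[b)] If $Y\in\Sc$, $t\in Y$ and $N_Y\subseteq Y$, then $N_Y\in\X$.
\item[c)] Let $Y\in\Sc\cap\up\X$. If $t\in Y$, then some member of $\X$ is a subset of $E$.
If $t\notin Y$ and $Y$ has a gap, then $H\in\X$. If $t\notin Y$ and $Y$ encodes $\alpha$,
then $M_\alpha\in\X$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:models}. If $t\notin Y$, then no model of the reduct by $Y$ is a
subset of $Y$. So with \DIR\ we have
\[ \U_{\Sc}=\up\{N_Y\mid Y\in\Sc,\ t\in Y,\ N_Y\subseteq Y\}. \]
This gives~(b), which is immediate in the plain version. It also shows that, in both
versions, membership of a set in $\U_{\Sc}$ depends only on its intersection with $E$.

For~(a), choose $X_0\in G(Y)$ with $X_0\subseteq X$. Then $(X_0\cup(X\cap Y\cap E),\,Y)$ is
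a model of $T(\Sc)$, so $X=X_0\cup(X\cap Y\cap E)$ by minimality. If $X_0\subseteq H$, then
$X\subseteq H$. Otherwise $Y$ encodes some $\alpha$ and $X_0=M_\alpha$. In that case
$Y\cap E\subseteq M_\alpha$, so $X=M_\alpha$. If $t\notin X$, then $X_0=N_Y$, so
$X\subseteq E$.

For~(c), note that $Y\in\up\X\subseteq\U_{\Sc}$. Hence $(X,Y)$ is a model of $T(\Sc)$
whenever $X$ is a model of the reduct that includes $Y\cap E$. In the three cases this
applies to $E$, $H$ and $M_\alpha$, respectively. The last two are already minimal models
of the reduct.
\end{proof}

\begin{proposition}
\label{prop:rep-stationary}
With or without \DIR, there is a bijection between the solutions $W$ of $R$ and the
consistent stationary expansions of $\pi_2(R)$, under which $\naf q$ belongs to the
expansion iff $\one\notin W$.
\end{proposition}

\begin{proof}
We single out two kinds of sets among $H$ and the sets $M_\alpha$.
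\begin{itemize}
\item A \emph{roof for $d$} is a set $M_{(d,e',e'',0)}$ such that $R(d,e',e'')$. The set $H$
also counts as a roof for $\zero$. A roof $Y$ for $d$ meets $V$ in $A_d$, and contains $t$
but not $b$. So $N_Y=\{s^1\}\subseteq Y$.
\item A \emph{relay for $d$} is a set $M_{(e,d,d,1)}$. A relay $Y$ for $d$ meets $V$ in
$\{s^1\}\cup[w=d]$, and contains $t$ and $b$. So $N_Y=[w=d]\subseteq Y$. Every subset $Y'$
of it has $[w=d]\subseteq N_{Y'}$.
\end{itemize}
Among $H$ and the sets $M_\alpha$, only roofs contain atoms of $V(v)$, only relays contain
$b$, and all contain $s^1$. For a set $W$ of words, call $\alpha=(e,e',e'',c)$
\emph{available} if $e'\in W$, and either $c=1$ or $e''\in W$. Let
\[ \X_W=\bigl\{\{s^1\},\,H\bigr\}\cup\{[w=d]\mid d\in W\}\cup
   \{M_\alpha\mid\alpha\text{ is available}\},\qquad \Sc_W=\conv(\X_W). \]
We show that $W\mapsto T(\Sc_W)$ is the required bijection.

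\smallskip
\emph{Every solution gives an expansion.} Let $W$ be a solution. Then $\X_W$ contains a
roof for $d$ iff $d\in W$, and the same holds for relays. An exact member of $\Sc_W$ lies
below such a roof, and above $\{s^1\}$ or some $[w=d]$ with $d\in W$. So it encodes an
available assignment. Conversely, $[\alpha]$ lies between two such sets whenever $\alpha$
is available, so $[\alpha]\in\Sc_W$.

Let $\X=\Int(T(\Sc_W))$. Applying Lemma~\ref{lem:steps}(b) to $H$ and to the relays, we get
$\{s^1\}\in\X$ and $[w=d]\in\X$ for all $d\in W$. Hence $\Sc_W\subseteq\up\X$. Applying
Lemma~\ref{lem:steps}(c) to $\{s^1\}$ and to $[\alpha]$ for each available $\alpha$, we get
$\X_W\subseteq\X$. Now let $(X,Y)$ be a minimal model of $T(\Sc_W)$. By
Lemma~\ref{lem:steps}(a), $X\in\dn\X_W$. If $b\notin Y$, then $s^1\in X$. If $b\in Y$, then
$Y$ lies below a relay for some $d\in W$, so $[w=d]\subseteq X$. Thus
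$\X_W\subseteq\X\subseteq\Sc_W$, and so $\conv(\X)=\Sc_W$. By
Corollary~\ref{cor:stationary}, $T(\Sc_W)$ is a consistent expansion.

The expansion determines $\Sc_W$. The values of $v$ in the exact members of $\Sc_W$ are
precisely the words of $W$, so the map is injective. Also, $q$ occurs in a member of
$\Sc_W$ iff $\one\in W^R$, that is, iff $\one\in W$.

\smallskip
\emph{Every consistent expansion arises in this way.} Let $T$ be a consistent expansion,
$\X=\Int(T)$ and $\Sc=\conv(\X)$, so that $T=T(\Sc)$. Take any member of $\X$. If it lacks
$t$, it is a subset of $E$ by Lemma~\ref{lem:steps}(a). If it contains $t$, then another
member is a subset of $E$ by Lemma~\ref{lem:steps}(c). A subset of $E$ lacks $t$ and has a
gap, so $H\in\X$ by Lemma~\ref{lem:steps}(c).

Let $W$ be the set of words for which $\X$ contains a roof. We obtain $\X_W\subseteq\X$ in
four steps, using Items (b) and~(c) of Lemma~\ref{lem:steps} alternately.
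\begin{enumerate}
\item From $H\in\X$ we get $\{s^1\}\in\X$.
\item If $\alpha=(e,e',e'',1)$ and $e'\in W$, then $[\alpha]$ lies between $\{s^1\}$ and a
roof for $e'$ in $\X$. So $M_\alpha\in\X$.
\item In particular, $\X$ contains a relay for each $d\in W$. So $[w=d]\in\X$.
\item If $\alpha=(e,e',e'',0)$ and $e',e''\in W$, then $[\alpha]$ lies between $[w=e'']$ and
a roof for $e'$ in $\X$. So $M_\alpha\in\X$.
\end{enumerate}
For the converse we use Lemma~\ref{lem:steps}(a). Every exact member of $\Sc$ lies below a
roof in $\X$, so its value of $v$ is in $W$. Therefore every relay in $\X$ is a relay for
a word of $W$. As in the first part, it follows that every member of $\X$ includes
$\{s^1\}$ or some $[w=d]$ with $d\in W$. Then so does every member of $\Sc$. Hence exact
members of $\Sc$ encode only available assignments, and $\X\subseteq\dn\X_W$. Altogether
$\X_W\subseteq\X\subseteq\Sc_W$, and so $\Sc=\Sc_W$. Finally, the roofs in $\X$ are now
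seen to be those in $\X_W$. This says that $W=\{\zero\}\cup W^R$.
\end{proof}

\section{The Complexity of the Semantics}
\label{sec:compl}

We use two standard hard problems. All reductions are polynomial-time many-one
reductions.

\begin{lemma}
\label{lem:hard}
\
\begin{itemize}
\item[a)] For succinct path systems with exactly one solution $W$, deciding whether
$\one\in W$ is EXPTIME-hard.
\item[b)] For circuits $F:\{0,1\}^n\to\{0,1\}^n$ such that every forward orbit contains
$\zero$, deciding whether $\one$ is in the orbit of $\zero$ is PSPACE-hard.
\end{itemize}
\end{lemma}

\begin{proof}
Every language in EXPTIME is accepted by an alternating polynomial-space
machine~\cite{CKS81}. We may assume that branching is binary, and that configurations
carry a step counter of polynomial length whose overflow causes rejection. Given an input,
encode the configurations by nonzero words, with $\one$ for the initial one. Let
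$R(e,e',e'')$ hold if $e$ is accepting and $e'=e''=\zero$, or $e$ is existential and
$e'=e''$ is a successor of $e$, or $e$ is universal and $e',e''$ are its two successors.
A solution exists by monotonicity. By downward induction on the counter, it consists of
$\zero$ and of the configurations from which the machine accepts. This proves~(a).

For~(b), take a deterministic polynomial-space machine with such a counter, and encode its
configurations by words other than $\zero$ and $\one$. Let $F$ map $\zero$ to the initial
configuration, each non-halting configuration to its successor, each accepting one to
$\one$, and every other word to $\zero$.
\end{proof}

For the well-founded state a simpler program suffices. Let $F$ be as in
Lemma~\ref{lem:hard}(b), and let $Z$ be a single $n$-tuple $z$. Let $f(e)=[z=F(e)]$, with
$q$ added if $e=\one$. The almost normal program $\pi_3(F)$ consists of $\Circ(f)$ and
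\[ \rightarrow g\lor h,\qquad \naf x^0,\naf x^1\rightarrow h\quad(x\in Z),\qquad
   h\rightarrow p\quad(p\in[z=\zero]). \]

\begin{proposition}
\label{prop:rep-wf}
The literal $\naf q$ holds in the well-founded state of $\pi_3(F)$ iff $\one$ is not in the
orbit $O$ of $\zero$.
\end{proposition}

\begin{proof}
The family $G(Y)$ consists of $\{h\}\cup[z=\zero]$, together with $\Ev(Y)$ if $Y$ has no gap.
The well-founded state $(\U,\D)$ is reached by iterating the equations of
Definition~\ref{def:wf} from $(\wp(\At),\wp(\At))$, so both components are nonempty.

By Lemma~\ref{lem:circ}, no member of any $G(Y)$ has a glut. Hence no member of $\D$ has a
glut, and so all the members of $G(\D)$ are exact. An exact member of $\U$ therefore encodes
the same word as a member of $G(\D)$ below it. An exact member of $\D$ encodes the same word
as a member of $G(\U)$ above it, since the latter has no glut. So the sets $W_{\U}$ and
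$W_{\D}$ of words encoded in $\U$ and $\D$ satisfy
\[ W_{\U}=\{\zero\}\cup F(W_{\D}),\qquad W_{\D}=\{\zero\}\cup F(W_{\U}). \]
Both sets include $O$, by induction along the orbit. Unfolding the equations $2^n$ times
shows that both are included in $O\cup F^{2^n}(\{0,1\}^n)$, which is $O$. Finally, $q$ occurs
in $\D=\dn G(\U)$ iff $\one\in W_{\U}$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Deciding whether $\naf q$ holds in a given disjunctive logic program is
\begin{itemize}
\item[a)] EXPTIME-complete under the static semantics;
\item[b)] EXPTIME-complete under the plain stationary semantics, and EXPTIME-hard under the
stationary semantics with \DIR;
\item[c)] PSPACE-complete in the well-founded state.
\end{itemize}
The lower bounds hold for almost normal programs. In (a) and~(b) they hold even for almost
normal programs with exactly one consistent expansion.
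\end{theorem}

\begin{proof}
The lower bounds follow from Lemma~\ref{lem:hard} and Propositions~\ref{prop:rep-static},
\ref{prop:rep-stationary} and~\ref{prop:rep-wf}, as both classes are closed under
complement.

Let $N=|\At|$. By Proposition~\ref{prop:static} and Corollary~\ref{cor:stationary}, $\naf q$
holds under the static (respectively, plain stationary) semantics iff $q$ occurs in no
member of the greatest fixpoint of the monotone operator $G\circ\un$ (respectively,
$G\circ\conv$). This fixpoint is reached from $\wp(\At)$ in at most $2^N$ steps. Each step
takes time $2^{O(N)}$ times a polynomial in the size of $\pi$. Here we use that
$Y\in\un(\X)$ iff the members of $\X$ included in $Y$ form a nonempty family whose union
is $Y$.

For~(c), let $\U_0=\D_0=\wp(\At)$, $\U_{i+1}=\up G(\D_i)$ and $\D_{i+1}=\dn G(\U_i)$. This
sequence decreases, so it is constant from $i=2^{N+1}$ on. To verify $X\in\D_{i+1}$, guess
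$Y$ and $X'\supseteq X$, check that $X'\in G(Y)$, and continue with the claim $Y\in\U_i$.
Claims $X\in\U_{i+1}$ are treated dually. Only the current sets and the counter $i$ are
stored. So the existence of a member of $\D$ that contains $q$ is decidable in
non-deterministic polynomial space, and Savitch's theorem applies.
\end{proof}

\begin{note}
As the hard programs in (a) and~(b) have a unique consistent expansion, it does not help
to select other expansions. Credulous and skeptical reasoning with any nonempty selection
of consistent expansions is EXPTIME-hard. This includes the maximal ones, which are the
natural counterparts of preferred extensions.
\end{note}

\begin{note}
A reduct of an almost normal program has at most two minimal models, and they can be
computed in polynomial time. So skeptical reasoning with the stable models of such
programs is in coNP. For normal programs, the literals that hold under the static
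semantics are those of the well-founded model~\cite{BDP04}, which is computable in
polynomial time.
\end{note}

\section{Representation of DLP by ABA}
\label{sec:aba}

We return to the question of~\cite{HA23}. First we ask very little of a translation: it
may introduce new assumptions, and it may depend on the query.

\begin{definition}
Fix a logic $\mathfrak{L}$, a semantics $\sigma$ among grounded, complete, preferred and
stable, and one of the quantifiers `some' and `every'. An \emph{efficient translation} of a
semantics for DLPs is a polynomial-time map that sends $(\pi,q)$ to a formula $\phi$ and
an ABF over $\mathfrak{L}$, with $\Gamma$, $\Lambda$ and the contraries listed explicitly,
such that $\naf q$ holds in $\pi$ iff $\Gamma,\Delta\vdash\phi$ for some (every)
$\sigma$-extension $\Delta$.
\end{definition}

\begin{corollary}
\label{cor:nogo}
The following claims hold even if only almost normal programs are to be translated.
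\begin{itemize}
\item[a)] If entailment in $\mathfrak{L}$ is decidable in polynomial time, then neither the
static semantics nor either stationary semantics has an efficient translation into the
grounded semantics.
\item[b)] If entailment in $\mathfrak{L}$ is in PSPACE, then an efficient translation of one
of these semantics, for any $\sigma$, implies $\mathrm{PSPACE}=\mathrm{EXPTIME}$.
\item[c)] If entailment in $\mathfrak{L}$ is in the polynomial hierarchy, then an efficient
translation of one of these semantics or of the well-founded state, for any $\sigma$,
implies that the hierarchy collapses and equals PSPACE.
\end{itemize}
\end{corollary}

\begin{proof}
We use the usual upper bounds for ABA (cf.~\cite{DNT02}). By the monotonicity of $\vdash$,
a set $\Delta$ defends $\psi$ iff the set of assumptions not attacked by $\Delta$ does not
attack $\psi$. So, given an oracle for entailment, the grounded extension is computable in
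polynomial time, and complete and stable sets are recognizable in polynomial time. All the
acceptance problems are thus in the polynomial hierarchy relative to that oracle. The
claims follow from Theorem~\ref{thm:main}, where (a) also uses
$\mathrm{P}\neq\mathrm{EXPTIME}$.
\end{proof}

The characterizations in~\cite{CS17,HA23} match models with extensions one by one. For
such characterizations we need no complexity assumption, and no restriction on the logic
or on the cost of the translation.

\begin{theorem}
\label{thm:size}
\
\begin{itemize}
\item[a)] Consider the static semantics or either stationary semantics. For every $n\geq1$
there is an almost normal program with $O(n)$ atoms and of size polynomial in $n$ with the
following property. Every ABF whose extensions, under any semantics, are at least as many
as the consistent expansions of the program has at least $2^n-1$ assumptions.
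\item[b)] Consider the static or the plain stationary semantics. For every program with $N$
atoms there is a flat ABF over $\mathfrak{L}_{\sf MP}$, with $2^{N+1}$ assumptions and
$2^{O(N)}$ rules, whose complete extensions are in bijection with the expansions (including
the inconsistent one). Its grounded extension corresponds to the expansion with the
greatest family of intended interpretations.
\end{itemize}
\end{theorem}

\begin{proof}
For~(a), let $R(e,e',e'')$ hold iff $e=e'=e''$. This relation has a circuit of size $O(n)$,
and every set of words that contains $\zero$ is a solution. By
Propositions~\ref{prop:rep-static} and~\ref{prop:rep-stationary}, the relevant program has
$2^{2^n-1}$ consistent expansions. Its size is given by Note~\ref{note:size}. An ABF has at
most $2^{|\Lambda|}$ extensions.

For~(b), let $\Phi$ be $G\circ\un$ or $G\circ\conv$, as appropriate. For each
$X\subseteq\At$ take two assumptions $\mathsf{in}_X,\mathsf{out}_X$ and two further atoms
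$\mathsf{cl}_X,\mathsf{min}_X$. Let $-\mathsf{out}_X=\{\mathsf{min}_X\}$ and
$-\mathsf{in}_X=\{\mathsf{in}_X,\mathsf{out}_X\}$. The strict rules are
$\mathsf{cl}_Y\rightarrow\mathsf{min}_X$ for $X\in G(Y)$, together with
\[ \begin{array}{ll}
 \mathsf{in}_X\rightarrow\mathsf{cl}_X\ \text{ and }\
 \mathsf{cl}_X,\mathsf{cl}_{X'}\rightarrow\mathsf{cl}_{X\cup X'}
   & \text{in the static case,}\\[2pt]
 \mathsf{in}_X,\mathsf{in}_{X'}\rightarrow\mathsf{cl}_Y\ \text{ for }
 X\subseteq Y\subseteq X' & \text{in the stationary case.}
\end{array} \]
No assumption is the head of a rule, so the framework is flat. A set $\Theta$ attacks
$\mathsf{out}_X$ iff $X\in\Phi(\{X'\mid\mathsf{in}_{X'}\in\Theta\})$.

Each $\mathsf{in}_X$ attacks itself, and $\Phi(\emptyset)=\emptyset$. So the conflict-free
sets are the sets $\Delta_{\X}=\{\mathsf{out}_X\mid X\notin\X\}$, and $\Delta_{\X}$ attacks
exactly the assumptions $\mathsf{in}_X$ with $X\notin\X$. It defends no $\mathsf{in}_X$,
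since it does not attack $\{\mathsf{out}_X\}$. It defends $\mathsf{out}_X$ iff
$X\notin\Phi(\X)$. Hence $\Delta_{\X}$ is complete iff $\X=\Phi(\X)$, and it is grounded iff
$\X$ is the greatest fixpoint. Now apply Proposition~\ref{prop:static} or
Corollary~\ref{cor:stationary}.
\end{proof}

\section{Related Work and Conclusion}
\label{sec:concl}

One assumption per atom captures the stable models of a DLP~\cite{HA23}. We have shown that
static and stationary expansions need exponentially many, and that even a single query is
provably intractable. Both facts have the same source. These semantics keep track of a
whole family of interpretations, and one disjunction lets a program use that family as an
exponentially large memory.

The complexity of minimal, perfect, stable and partial stable models of DLPs was determined
in~\cite{EG95,ELS98}, and in the propositional case it stays within the polynomial
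hierarchy. An early workshop paper on the complexity of disjunctive semantics
is~\cite{DM92}, which we have not been able to consult. The programs of~\cite{BDP04} include
DLPs, so Theorem~\ref{thm:main}(a) is also a lower bound for super logic programs. It uses
neither constraints nor negated conjunctions.

Argumentative accounts of disjunctive semantics were given by Wang~\cite{Wa00}, whose
assumptions are disjunctions of negated atoms, and by Bochman~\cite{Bo03}, who allows
attacks on sets. Wang and Zhou~\cite{WZ05} relate the first approach to a variant of the
semantics D-WFS. It is shown in~\cite{BDNP01} that D-WFS coincides with a version of the
static semantics over a restricted language. Our lower bound concerns the unrestricted
semantics of Definition~\ref{def:static}, and makes no claim about D-WFS. Nor do we make a
claim about the semantics of~\cite{ADP05}, although it is closely related to the
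well-founded state~\cite{HAB24}.

Two questions remain. For the stationary semantics with \DIR\ we proved hardness but no
matching upper bound. Also, since bounding the number of disjunctions does not help, it
would be useful to know which restrictions on recursion through negation bring these
semantics back within the reach of small frameworks.

\end{document}
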